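# Random Depth-First Search Is Universal at Degree Four

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph search has been proposed as an inexpensive way to take graph neural networks (GNNs) beyond the Weisfeiler-Lehman (WL) test. Search-guided colourings obtain permutation invariance by discarding whatever depends on how the search breaks ties. We ask how much power lies in the discarded part. We break ties uniformly at random and keep one invariant number: the probability of meeting a red vertex before a blue one. For breadth-first search, this number is determined by 1-WL. For depth-first search, it can evaluate any Boolean circuit, even on undirected graphs of maximum degree four. On such graphs it cannot be approximated by polynomially many levels of the WL hierarchy. Combined with order-free graph transformations, it defines exactly the graph properties in BPP. Degree four is a sharp computational threshold: random depth-first search can be sampled exactly in polylogarithmic parallel time at maximum degree three, while even approximate sampling is P-hard, under randomised reductions, at maximum degree four.

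## 1 Introduction

Message-passing GNNs distinguish no more graphs than 1-WL (Xu et al., 2019). Li, Kim and Wang (2023) proposed to pass this limit by propagating colours along breadth-first search (BFS) and depth-first search (DFS) trees. They compare the resulting *local vertex colourings* with 1-WL and 3-WL. Their main design constraint is that a colour must not change when ties are broken differently.

Their work raises the question of how much expressive power a graph search contains. Invariance does not force us to ignore the search order, since we can also average over it. Existing models of this kind owe their universality to a powerful network that reads the search. Here we remove the network and read one bit from each search. Our contributions are as follows.

- We show that, for BFS, the mean of this bit is a 1-WL invariant.
- We prove that random DFS evaluates arbitrary circuits on undirected graphs of maximum degree four, although every step of the search is an unbiased choice.
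- We deduce that the DFS mean escapes $n^{\Omega(1)}$ levels of the WL hierarchy, and we use it to characterise BPP on unordered graphs.
- We give an exact parallel sampler for random DFS at maximum degree three. No such sampler exists at degree four unless all of P has randomised parallel algorithms.

## 2 Related Work

**Randomised GNNs beyond WL.** Averaging over vertex orders (Murphy et al., 2019), random features (Abboud et al., 2021; Nerem et al., 2026) and random walks (Tönshoff et al., 2023) all increase expressivity. Closest to our setting, Ito, Koutra and Wiens (2025) feed random depth-first searches to a universal sequence model and observe that the expected output is invariant. In these works the network performs the computation. In ours the search performs it.

**Graph search in logic.** Bhaskar, Lindell and Weinstein (2020) characterise L and NL by formulas that are invariant over *all* generic or breadth-first traversals. Their corresponding question for DFS differs from the averaged question studied here. Eickmeyer and Grohe (2011) capture BPP by randomised fixed-point logic with counting. We borrow two ideas from them: generating a random order, and choosing random representatives in the graphs of Cai, Fürer and Immerman (1992).

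**Parallel depth-first search.** Lexicographic DFS is P-complete (Reif, 1985), while *some* DFS tree can be found in randomised NC (Aggarwal and Anderson, 1988). Neither result settles random tie-breaking. For comparison, greedy maximal independent set is also P-complete, but becomes parallel under a random order (Blelloch, Fineman and Shun, 2012). Sheffield (2009) relates DFS trees of the hexagonal lattice to loop configurations, and Bernardi (2007) counts DFS trees of cubic graphs. Our sampler uses an embedding-free form of the loop correspondence.

## 3 Preliminaries

Graphs are finite, simple and undirected unless stated otherwise. In a *marked graph*, some vertices are red, some are blue, and the rest are unmarked. *Randomised NC* means polylogarithmic time on polynomially many processors with random bits.

**Graph searching.** In *random BFS* and *random DFS*, each vertex scans its neighbours in an independent, uniformly random order. Equivalently, random DFS moves to a uniformly random undiscovered neighbour and backtracks when there is none.

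**WL equivalence.** We write $G\equiv_k H$ if Duplicator wins the bijective $k$-pebble game on $G$ and $H$. For $k=2$ this is 1-WL equivalence. For $k\ge3$ it is $k$-WL equivalence, in the convention where $k$-WL equals $(k-1)$-FWL (Cai et al., 1992; Hella, 1996).

**Lifts.** A lift is a quantifier-free transformation of coloured graphs or other binary structures. The *type* of a tuple records its equalities, relations and colours. A *lift* $\Lambda$ of arity $a$ has finitely many indices $i$, each with a length $0\le a_i\le a$. One table decides, from $i$ and the type of $\bar x\in V^{a_i}$, whether $(i,\bar x)$ is a vertex of $\Lambda(G)$ and what colour it has. Another decides the relations between $(i,\bar x)$ and $(j,\bar y)$ from $i$, $j$ and the type of $\bar x\bar y$. A root is treated as a uniquely coloured vertex.

Lifts use no vertex order, and arities multiply under composition. They satisfy

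$$G\equiv_{ak}H\quad\Longrightarrow\quad\Lambda(G)\equiv_k\Lambda(H).\tag{1}$$

Indeed, Duplicator represents a pebble on $(i,\bar x)$ by pebbles on $\bar x$. Her strategy for $a_i$ consecutive moves supplies the required bijection on tuples.

## 4 Order-Averaged Vertex Colouring

This section defines the colouring, treats the two searches in turn, and compares them with the WL hierarchy. Proofs appear in Appendix B.

### 4.1 Search-guided Vertex Colours

For a vertex $v$ of a marked graph, define

$$\omega_{\rm dfs}(v)=\Pr[\text{the first marked vertex discovered by random DFS from }v\text{ is red}],$$

and define $\omega_{\rm bfs}(v)$ in the same way. Both are zero if no marked vertex is reachable. Isomorphisms preserve the distribution of the search, so both colourings are permutation invariant.

### 4.2 BFS-guided Colouring

**Theorem 4.1.** *The value $\omega_{\rm bfs}(v)$ is determined by the stable 1-WL colour of $v$. All these values can be computed with $O(|V|+|E|)$ arithmetic operations.*

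### 4.3 DFS-guided Colouring

A reduction to lexicographic DFS tells the search which edge to try first. With unbounded degrees, such a priority can be imitated by many parallel paths. At degree four, every available move has probability at least $1/4$, so reliable behaviour must be built from unreliable choices. We do this through an intermediate machine.

**Definition 4.2 (Switching network).** A *switching network* is a directed acyclic graph with a start node of in-degree zero and exactly two sinks, red and blue. Some disjoint pairs of the other nodes are *rungs*.

Given a parameter $\sigma$, each rung is independently *active* with probability $\sigma$. A token begins at the start node. Whenever it arrives at an unused active rung, it moves to the other end, and the rung becomes used. It then follows a uniformly random outgoing arc from its current node, stopping at a sink.

In a network with $M$ nodes, the token follows at most $M^2$ arcs.

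**Lemma 4.3 (Simulation).** *Given $M$ and $1/\varepsilon$ in unary, one can sample in randomised NC a lift $\Lambda$ of arity two with the following property.*

*Let $N$ be a switching network with at most $M$ nodes. Suppose that, for every $\sigma\in[1/6,1]$, its token stops at the sink $s$ with probability at least $1-\varepsilon$. Then $\Lambda(N)$ is a rooted marked graph. With probability $1-O(\varepsilon)$ over $\Lambda$ and a random DFS from the root, the first marked vertex discovered has the colour of $s$.*

*If all in-degrees and out-degrees of $N$ are at most three, then $\Lambda(N)$ has maximum degree four. If this degree guarantee is dropped, $\Lambda$ can be computed deterministically in polynomial time.*

**Evaluating circuits.** Rungs fail with constant probability, and the exact value of $\sigma$ is unknown. Nevertheless, they suffice for reliable computation.

**Definition 4.4 (Staged circuit).** The gates of a *staged circuit* are divided into ordered stages, and wires lead from earlier stages to later ones. One gate is the output.

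In an ordinary stage, each gate computes the NOR of its inputs, which is $1$ if there are none. A *choice stage* has no incoming wires. Independently of other stages, with probability $\sigma$ it *picks* one uniformly random gate. A picked gate has value $0$, and all other gates of the stage have value $1$.

Each stage has a *selector*: a rooted tree whose leaves correspond to its gates, and in which uniform descent from the root reaches a uniform leaf.

**Lemma 4.5.** *Let a staged circuit and its selectors have size at most $g$. There is a switching network of size $\operatorname{poly}(g/\varepsilon)$ such that, for every $\sigma\in[1/6,1]$,*

$$\bigl|\Pr[\text{token stops at red}]-\Pr[\text{output}=1]\bigr|\le\varepsilon.$$

*If fan-in and fan-out are at most three and the selectors are binary, all in-degrees and out-degrees of the network are at most three.*

These two lemmas give the main theorem.

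**Theorem 4.6 (Universality).** *Given a Boolean circuit, its input, and $1/\varepsilon$ in unary, one can construct in randomised NC a rooted marked graph of maximum degree four with the following property. With probability at least $1-\varepsilon$ over the construction and a random DFS from the root, the first marked vertex discovered is red if the circuit accepts and blue if it rejects.*

### 4.4 Expressivity Analysis

**Comparison with $k$-WL.** Because the simulation is a lift, it preserves the symmetries that defeat WL.

**Theorem 4.7.** *For every $k$ and $\varepsilon>0$, there are marked graphs $G_0\equiv_kG_1$ of maximum degree four and size $\operatorname{poly}(k/\varepsilon)$ such that*

$$|\omega_{\rm dfs}(v)-i|\le\varepsilon$$

*for all but an $\varepsilon$ fraction of the vertices $v$ of $G_i$.*

Thus one linear-time search from a random vertex separates certain $n$-vertex graphs on which $n^{\Omega(1)}$ levels of WL fail.

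**Exact expressive power.** Say that a graph property $Q$ is *DFS-definable* if a deterministic polynomial-time algorithm maps $1^n$ to a lift $\Lambda_n$, of arity bounded independently of $n$, with the following property. For every $n$-vertex graph $G$, the root of $\Lambda_n(G)$ has $\omega_{\rm dfs}\ge2/3$ if $G\in Q$, and $\omega_{\rm dfs}\le1/3$ otherwise. Degrees are unrestricted here. *BFS-definability* is defined analogously.

**Theorem 4.8.** *A graph property is DFS-definable if and only if it is in BPP, and arity four always suffices. Every BFS-definable property is invariant under some fixed level of WL.*

In particular, BFS-definability misses the polynomial-time property of Cai et al. (1992).

## 5 Random Search in Graph Neural Networks

A GNN can use $\omega_{\rm dfs}(v)$ as a vertex feature. By Hoeffding's inequality, $O(\varepsilon^{-2}\log(1/\delta))$ searches estimate it within $\varepsilon$ with probability $1-\delta$. By Theorem 4.7, no architecture bounded by a fixed level of WL can approximate this feature on all graphs of maximum degree four.

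**Complexity.** Each search takes linear sequential time. Whether it can be parallelised depends sharply on the degree.

**Theorem 5.1.**

1. *On graphs of maximum degree three, the tree and visiting order of random DFS can be sampled exactly, using polynomially many processors and, with high probability, polylogarithmic time.*
2. *Suppose that the visiting order on graphs of maximum degree four can be sampled in randomised NC within total variation distance $1/4$. Then every problem in P has a bounded-error randomised NC algorithm.*

## 6 Conclusion

Averaging over search orders separates BFS from DFS. The same one-bit statistic is bounded by 1-WL for BFS and is computationally universal for DFS. Random DFS passes from parallelisable to P-hard between degrees three and four.

These are worst-case results, and the polynomials involved are large. We have not determined whether $\omega_{\rm dfs}$ escapes the WL hierarchy at degree three, or whether universality holds on planar graphs.

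## References

- Abboud, R., Ceylan, İ. İ., Grohe, M. and Lukasiewicz, T. The surprising power of graph neural networks with random node initialization. *IJCAI*, 2021.
- Aggarwal, A. and Anderson, R. J. A random NC algorithm for depth first search. *Combinatorica* 8, 1988.
- Bernardi, O. Bijective counting of Kreweras walks and loopless triangulations. *J. Combin. Theory A* 114, 2007.
- Bhaskar, S., Lindell, S. and Weinstein, S. Traversal-invariant characterizations of logarithmic space. arXiv:2006.07067, 2020.
- Blelloch, G., Fineman, J. and Shun, J. Greedy sequential maximal independent set and matching are parallel on average. *SPAA*, 2012.
- Cai, J.-Y., Fürer, M. and Immerman, N. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.
- Eickmeyer, K. and Grohe, M. Randomisation and derandomisation in descriptive complexity theory. *LMCS* 7, 2011.
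- Greenlaw, R., Hoover, H. J. and Ruzzo, W. L. *Limits to Parallel Computation.* Oxford University Press, 1995.
- Hella, L. Logical hierarchies in PTIME. *Information and Computation* 129, 1996.
- Ito, M., Koutra, D. and Wiens, J. Random search neural networks for efficient and expressive graph learning. *NeurIPS*, 2025.
- Li, S., Kim, D. and Wang, Q. Local vertex colouring graph neural networks. *ICML*, 2023. arXiv:2403.06080.
- Murphy, R., Srinivasan, B., Rao, V. and Ribeiro, B. Relational pooling for graph representations. *ICML*, 2019.
- Nerem, R. R., Black, M., Vasileiou, A., Morris, C. and Wang, Y. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.
- Reif, J. H. Depth-first search is inherently sequential. *Information Processing Letters* 20, 1985.
- Sheffield, S. Exploration trees and conformal loop ensembles. *Duke Math. J.* 147, 2009.
- Tönshoff, J., Ritzert, M., Wolf, H. and Grohe, M. Walking out of the Weisfeiler Leman hierarchy: graph learning beyond message passing. *TMLR*, 2023.
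- Xu, K., Hu, W., Leskovec, J. and Jegelka, S. How powerful are graph neural networks? *ICLR*, 2019.

## Appendix A. Summary of Notations

| Term | Role |
|---|---|
| $\sigma$ | probability that a rung is active |
| funnel | leads the search from any of many inputs to one tip with constant probability |
| hub | sends the search to a uniformly random terminal |
| station | represents one node or arc of a switching network |
| ladder | sends a limited number of arrivals across to the opposite rail |
| counter | a ladder entered on only one rail |

## Appendix B. Proofs

We assume throughout that $1/\varepsilon$ is a sufficiently large integer.

### B.1 Proof of Theorem 4.1

Let $\rho(v)$ be the distance from $v$ to the marked vertices. Fix a root $r$ with $\ell=\rho(r)<\infty$, and put

$$A_i=\{v:d(r,v)=i,\ \rho(v)=\ell-i\}.$$

Let $v_i$ be the first vertex of $A_i$ to be discovered. Then $v_\ell$ is the first marked vertex discovered.

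Every vertex of $A_{i+1}$ is discovered from $A_i$, and $v_i$ is the first vertex of $A_i$ to be scanned. Its neighbours in $A_{i+1}$ are exactly those with $\rho=\ell-i-1$. Hence $v_{i+1}$ is the first such neighbour in the order of $v_i$. This order is independent of the orders at $v_0,\dots,v_{i-1}$, which determine $v_i$. Therefore, whenever $0<\rho(v)<\infty$,

$$\omega_{\rm bfs}(v)=\operatorname*{mean}_{u\sim v,\ \rho(u)=\rho(v)-1}\omega_{\rm bfs}(u).$$

The stable colour of $v$ determines $\rho(v)$ and the multiset of colours of its neighbours. Both claims follow by induction on $\rho$. ∎

### B.2 Funnels

A *funnel* is a connected graph with designated vertices of degree one: a *tip* and $D\ge2$ *inputs*. A *pass* is a random DFS from an input, stopped when it discovers the tip or another input.

The pass is *live* if it discovers the tip. It is *sealing* if, when it stops, every path from the tip to an input contains a discovered vertex. Live passes are sealing. In a *$(D,p,\eta)$-funnel*, a pass from each input is live with probability at least $p$ and sealing with probability at least $1-\eta$.

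For example, join a vertex to $D$ inputs, and also join it by $D$ paths of length two to the neighbour of the tip. This is a $(D,D/(2D-1),0)$-funnel, denoted $\Phi_D$. Its maximum degree is $2D$.

**Lemma B.1.** *For $D\ge2$ and $0<\delta\le1/20$, there is a random graph of maximum degree four and size $\operatorname{poly}(D/\delta)$ that is a $(D,1/5,2\delta)$-funnel with probability at least $1-\delta$. Its only randomness is one uniform bijection.*

*Proof.* We describe an amplification step and apply it twice.

**Amplification.** Take a $(b,p,\eta)$-funnel of maximum degree four, with $p\le1-\eta$, and integers $H>d$. Arrange copies of it, called *cells*, in a complete $b$-ary tree with depths $0,\dots,H-1$. Identify the inputs of each cell with the tips of its children. Call the inputs of the bottom cells *leaves*.

Add $D$ new inputs and a cycle of length $b^H+D$. Join the leaves and new inputs to the cycle by *spokes*, according to a uniform bijection. The new tip is the tip of the root cell. All degrees are at most four.

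A cell is *entered* when its first vertex is discovered. That vertex is its tip or one of its inputs. In the second case, the search immediately performs a pass in the cell.

Give each cell $v$ an independent uniform label $\xi_v\in[0,1]$. Call it *open* if $\xi_v\le p$ and *faulty* if $\xi_v>1-\eta$. Whichever input is used, we can generate this pass from $\xi_v$ and fresh randomness so that it is live in an open cell and sealing in a non-faulty cell.

Let $U_v$ consist of the leaves below $v$ whose route up to $v$ uses only open cells, with no condition on $v$ itself. *If a leaf in $U_v$ is discovered, then $v$ is entered before the outer pass stops.* To see this, consider the first vertex discovered in any cell on that route. If it is not in $v$, it is an input of an open cell. A succession of live passes through untouched cells then reaches $v$.

Put $L=\lceil b^dD^2/\delta^2\rceil$, and call $v$ *fed* if $|U_v|\ge L$. Condition on the labels, and reveal each spoke when it is first examined. Undiscovered leaves have unrevealed spokes. A second new input can be discovered only from the cycle. A spoke revealed from the cycle ends at a uniform vertex among those with unrevealed spokes. For a fed cell $v$, the probability of discovering a second new input before any leaf of $U_v$ is therefore at most $D/L$.

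Say that the outer pass *misses* if it stops at an input while some fed cell of depth less than $d$ has not been entered. For each starting input, a miss has probability at most $b^dD/L\le\delta^2/D$. By Markov's inequality and a union bound, a $1-\delta$ fraction of the bijections have miss probability at most $\delta$ from every input.

A *chain* is a sequence of cells, each a child of the preceding one. Define two probabilities that involve only the labels:

$$\alpha=\Pr[\text{the root is open and fed}],$$

$$\beta=\Pr[\text{some chain of }d\text{ cells from the root has no fed, non-faulty cell}].$$

Every path from the new tip to a new input traverses a full chain, crossing each cell from its tip to an input. An entered non-faulty cell blocks all such crossings, since either its tip has been discovered or its pass was sealing. Also, entering an open root makes the outer pass live. Hence, with probability at least $1-\delta$, we obtain a

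$$(D,\ \alpha-\delta,\ \beta+\delta)\text{-funnel}.\tag{2}$$

**First application.** Start with $\Phi_2$, so that $b=2$, $p=2/3$ and no cell is faulty. Take $D=60$ and $\delta=10^{-3}$.

Extend the labels to the infinite binary tree. Call a cell *deep* if an infinite chain of open cells starts at one of its children. The branching process with offspring distribution $\operatorname{Bin}(2,2/3)$ survives with probability $3/4$. Thus a cell is deep with probability $3/4$, and is both open and deep with probability $1/2$.

Let $a_j$ be the probability that a chain of $j$ non-deep cells starts at the root. The root is non-deep exactly when neither child is both open and deep. Consequently,

$$a_1=\tfrac14,\qquad a_{j+1}=\left(\tfrac12\right)^2-\left(\tfrac12-a_j\right)^2=a_j-a_j^2.$$

So $a_j\to0$, and we fix $d$ with $a_d\le10^{-3}$. This also fixes $L$.

On survival, the generation sizes of the branching process tend to infinity almost surely. For large $H$, all deep cells of depth less than $d$ are therefore fed, with probability at least $1-10^{-3}$. Then $\alpha\ge1/2-10^{-3}$ and $\beta\le2\cdot10^{-3}$. By (2), a $(60,1/3,1/240)$-funnel of maximum degree four exists. Fix one.

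**Second application.** Use this fixed funnel as the cell, with the values $D$ and $\delta$ from the statement. Set

$$d=\lceil\log_2(1/\delta)\rceil,\qquad H=d+1+\lceil\log_{20}L\rceil.$$

The resulting graph has size $\operatorname{poly}(D/\delta)$.

For a cell of depth at most $d$, we have $|U_v|=60Z_j$, where $j\ge\log_{20}L$ and $Z$ is a branching process with offspring distribution $\operatorname{Bin}(60,1/3)$. The usual variance formula gives $\operatorname{Var}(Z_j/20^j)\le1/19$. By Chebyshev's inequality, the cell is fed with probability at least $1-4/19>3/4$. It is therefore open and fed with probability at least $1/4$. In particular, $\alpha\ge1/4$.

Fix a chain of $d$ cells from the root, and choose 59 children off the chain for each of its cells. A cell with an open, fed child is itself fed. The event that a cell is faulty, or that none of its chosen children is open and fed, has probability at most

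$$1/240+(3/4)^{59}\le1/120.$$

These events involve disjoint sets of labels along the chain. Hence $\beta\le60^d120^{-d}\le\delta$, and (2) finishes the proof. ∎

### B.3 Hubs

Let $G^\circ$ be a rooted graph with disjoint lists of $P$ non-root vertices of degree one. We call the lists *hubs* and their members *terminals*.

The *jumping search* behaves like random DFS, with one change. After discovering a terminal along an edge, it picks a uniform terminal of the same hub and discovers it as a child. It halts if the picked terminal has already been discovered, or if it would have to backtrack along a jump.

**Lemma B.2.** *Let $P\ge(T/\varepsilon)^6$. There is a random graph $X$ of maximum degree three and size $\operatorname{poly}(P)$, with $P$ terminals of degree one, such that the following holds for every $G^\circ$.*

*Glue a copy of the same $X$ to every hub. Random DFS on the resulting graph can be coupled with the jumping search so that, with probability $1-O(\varepsilon)$, they discover the vertices of $G^\circ$ in the same order until the jumping search halts or attempts jump $T+1$.*

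*Without the degree requirements, $X$ can be explicit.*

Using the same $X$ everywhere is what will make the simulation a lift.

*Proof.* Choose a power of two $B$ with $T^2/\varepsilon\le B<2T^2/\varepsilon$. Join each terminal to the root of its own complete binary tree with $B$ leaves. Add a uniform perfect matching on all $PB$ leaves.

A search entering an untouched tree from its terminal descends to a uniform leaf and crosses a matching edge. A search landing on a leaf of an untouched tree climbs to the terminal with probability $1/B$. Call such a landing *final*. Otherwise the search turns, descends to another leaf, and crosses again.

Consider the model in which every tree behaves as if untouched, and every crossing lands on an independent uniform leaf. Its restriction to $G^\circ$ is the jumping search. The trees of the non-final landings are uniform and independent of that restriction.

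Identify corresponding trees in different copies of $X$, and reveal matching edges as they are crossed. The real search can follow the model until one of these events occurs:

1. A landing occurs in a tree used earlier.
2. The search enters, from its terminal, a tree in which a non-final landing has occurred.
3. A descent from a terminal reaches a leaf whose matching edge has been revealed.

Indeed, until then each tree is untouched in its own copy when reached, and each crossing starts at an unrevealed leaf. The partner of that leaf is uniform among the other unrevealed leaves. It can therefore be taken to equal the model's landing whenever that landing is in an unused tree.

The number of landings in $T$ jumps has second moment $O(T^2B^2)$. Events 1 and 2 thus have probability $O(T^2B^2/P)=O(\varepsilon)$. Before either occurs, a tree entered from its terminal has at most $2T$ revealed leaves. Event 3 therefore adds at most $2T^2/B\le2\varepsilon$.

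For the explicit version, take a clique with one vertex $z_x$ for each terminal $x$, and join $z_x$ to $x$ by $P^2$ paths of length two. Apart from dead ends, the search moves from $x$ to $z_x$ and then to a uniform undiscovered $z_y$. It continues to $y$ with probability at least $1-1/P$. The total error is at most $T/P$. ∎

### B.4 Proof of Lemma 4.3

Set

$$w=M/\varepsilon,\qquad T=wM^3/\varepsilon,\qquad K=(T/\varepsilon)^6.$$

By Lemma B.1, sample a *small* $(K,1/5,1/w)$-funnel and a *large* $(wK^2,1/5,1/w)$-funnel. Both have these properties with probability $1-O(\varepsilon)$. Fix such an outcome.

**Construction.** A *station* consists of $K$ numbered copies of the small funnel, one copy of the large funnel, and one hub. The hub has $K$ numbered terminals called *inlets*, and two further terminals adjacent to each funnel input. Thus

$$P=K+2K^2+2wK^2.$$

To form $G^\circ$, take one station for every node and every arc of $N$. For each node $x$ and each $i\le K$, add two vertices:

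- a *merge centre*, adjacent to inlet $i$ of $x$ and to the tip of small funnel $i$ of every arc entering $x$;
- a *split centre*, adjacent to the tip of small funnel $i$ of $x$ and to inlet $i$ of every arc leaving $x$.

For each rung, join the tips of the large funnels at its two nodes. Mark the inlets of each sink with its colour. The root is the first merge centre of the start node. Finally, glue in the graph of Lemma B.2 to obtain $\Lambda(N)$.

This is a lift of arity two. A centre has degree one more than the relevant in-degree or out-degree, and all other degrees are at most four. The random bijections and the matching can be sampled in randomised NC, with negligible error, by sorting random keys. For the deterministic version, use $\Phi_K$, $\Phi_{wK^2}$ and the explicit hub.

By Lemma B.2, it suffices to analyse the first $T$ jumps of the jumping search.

**Bad jumps.** Call a jump *bad* if it lands on an inlet, on a terminal of a discovered input, or at a small funnel whose number was hit by an earlier jump in any station. At most two inputs are discovered between consecutive jumps. The probability of a bad jump among the first $T$ is therefore $O(T^2/K)=O(\varepsilon)$.

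Suppose that no jump has been bad. After a jump, the search discovers an input whose other terminal is undiscovered. It either takes that terminal and jumps again, or enters the funnel. In the second case, it reaches an inlet or a new input and then jumps, or else it returns and takes the other terminal. In particular, it never halts.

**Moving between stations.** Call a passage from a small funnel through a centre a *transfer*. When a jump first hits the number $i$, all small funnels, centres and inlets numbered $i$ are untouched, apart from the root and its inlet.

The search enters this funnel with probability $1/2$, and then reaches the tip with probability at least $1/5$. A jump lands at a small funnel with probability at least $1/(w+2)$. Thus, conditional on the past, each jump has probability $\Omega(1/w)$ of being bad or causing a transfer.

At the centre, all other neighbours are undiscovered, and the search chooses uniformly among them. Choosing an inlet causes a jump in that inlet's station. Choosing a tip leads through an untouched funnel to one of its inputs, and then to a jump in that funnel's station. Consequently:

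- A transfer from the station of a node leads to the station of a uniform outgoing arc.
- A transfer from an arc entering $x$ leads to $x$ with probability $1/\operatorname{indeg}(x)$. Otherwise it leads to another arc entering $x$.

One move of the token along an arc is therefore reproduced with at most $M+1$ transfers in expectation.

**Rungs.** Consider the first arrival at either station of a rung. Both stations are untouched, except for the arrival inlet. Each jump misses the large funnel with probability $O(1/w)$. A jump to a fresh input of that funnel is followed by a step into it with probability $1/2$.

Hence, with probability $1-O(1/w)$, the search steps into the large funnel before any jump lands elsewhere or at a discovered input. Inputs discovered by these preliminary jumps can only prolong the pass. This preserves both being live and being sealing.

Let $\sigma$ be the probability that the search steps into the large funnel in this way and that the pass is live. This number depends only on the fixed station. It is the same for every rung and every preceding history, and

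$$\sigma\ge1/5-O(1/w)\ge1/6.$$

In the live case, the search crosses to the untouched large funnel of the other station, discovers an input there, and jumps. With probability $1-\sigma-O(1/w)$, the pass is instead sealing but not live, and the search stays in its station.

In either case the rung can never be crossed later, in either direction. A later crossing would need a path of undiscovered vertices between the tip and an input of the sealed funnel. The remaining cases have total probability $O(M/w)=O(\varepsilon)$ over all rungs.

**Coupling.** Until a bad jump or an exceptional rung occurs, the search therefore follows the token of $N$ with parameter $\sigma$. The token follows at most $M^2$ arcs. The expected number of transfers before completion or failure is thus $O(M^3)$, and the expected number of jumps is $O(wM^3)$. By Markov's inequality, $T$ jumps suffice with probability $1-O(\varepsilon)$. When the coupling succeeds, the first marked vertex discovered is an inlet of the sink at which the token stops. ∎

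### B.5 Proof of Lemma 4.5

**Ladders.** A *ladder* of length $m$ has two directed rails,

$$a_1\to\cdots\to a_m,\qquad b_m\to\cdots\to b_1,$$

and rungs $\{a_i,b_i\}$. Its *capacity* $C\sim\operatorname{Bin}(m,\sigma)$ is its number of active rungs.

A token entering at $a_1$ or $b_m$ crosses the first unused active rung it meets. It then travels back past rungs it has just tested, and leaves on the opposite rail. Thus exactly the first $C$ arrivals change rails, regardless of which entrances they use. All later arrivals stay on their rail.

A *counter* is a ladder entered only at $a_1$. It *diverts* its first $C$ arrivals to $b_1$, and later arrivals *overflow* at $a_m$.

**Gates.** Let $m_0=\lceil cg\log(g/\varepsilon)\rceil$ for a large constant $c$, and let $m=2gm_0$. Every gate $x$ has:

- a memory ladder of length $m$;
- counters $S_x$ and $Y_x$ of length $2m$, and a counter $O_x$ of length $m_0$;
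- a write node $W_x$ and an emission node $E_x$.

Connect them as follows.

| From | To |
|---|---|
| $W_x$ | memory entrance $a_1$ |
| memory exit $b_1$ | $S_x$ |
| memory exit $a_m$ | $Y_x$ |
| $S_x$ | memory entrance $a_1$ if diverted; home on overflow |
| $Y_x$ | home if diverted; $O_x$ on overflow |
| $O_x$ | $E_x$ if diverted; home on overflow |
| $E_x$ | $W_y$, with one arc for each wire $(x,y)$ |

For the output gate, $E_x$ instead leads only to the red sink. For any other gate with no outgoing wire, it leads home. We call an arrival at $W_x$ a *write*, and an arrival at the memory entrance $b_m$ a *read*.

**The clock.** The start node and home both lead to a sequence of counters. Each overflows into the next, and the last overflows into the blue sink.

For each stage $Z$, in order, the sequence contains a counter of length $4m|Z|$. This counter diverts into a downward copy of the selector, whose leaves read the corresponding gates. For a choice stage, it is preceded by a counter of length one. That counter diverts into another copy of the selector, whose leaves write the gates. Thus a uniform gate of a choice stage is written once with probability $\sigma$, and otherwise none is written.

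Arcs leading home are merged first along a directed path within each gate. They are then merged along an upward copy of the stage's selector, and finally along a path with one node per stage. This gives the stated degree bounds.

The network is acyclic. A topological order lists the start node, the $b$-rails of all counters, the downward selectors, the emission nodes, the write nodes and the memory rails. It then lists the $a$-rails of the counters $S$, $Y$ and $O$, the routes home, the $a$-rails of the clock, and the sinks.

**Concentration.** Put $u=\sigma m$. Sample in advance the active rungs, the successive selector descents, and the successive choices at emission nodes. By Chernoff and union bounds, the following hold with probability at least $1-\varepsilon$:

- Every ladder of length greater than one has capacity within $5\%$ of its mean.
- The clock assigns at least $3.15u$ reads to each gate. Given the capacity bounds, the mean is at least $3.8u$.
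- The first $\lceil0.95\sigma m_0\rceil$ choices at each emission node include all its outgoing arcs.

Assume these events. For a fixed gate, write $C,S,Y,O$ for the capacities of its memory and counters. Then

$$0.95u\le C\le1.05u,\qquad1.9u\le S,Y\le2.1u,\qquad O\le0.525u/g.$$

In particular, each gate receives at most $0.525u$ writes.

**Correctness.** We show by induction over the stages that a written gate never emits, while an unwritten gate emits along every outgoing wire during its own stage. By the induction hypothesis, all writes to the gate under consideration precede its reads.

Suppose the gate is written $t\ge1$ times. On the first write, the token crosses the memory $C$ times, and $S_x$ returns it each time. It then proceeds to $Y_x$. Later writes go directly to $Y_x$. All reads go to $S_x$, and at most $S-C$ of them are returned and reach $Y_x$. The total number of arrivals at $Y_x$ is at most

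$$t+S-C\le1.675u<Y.$$

The gate therefore never emits.

Suppose the gate is not written. Its first $C$ reads cross the memory and reach $Y_x$. Its next $S$ reads are returned by $S_x$ and also reach $Y_x$. There are enough reads because $C+S\le3.15u$. The number of overflows from $Y_x$ is at least

$$C+S-Y\ge0.75u\ge O.$$

The gate therefore emits $O$ times, which covers every outgoing wire.

Thus a gate emits exactly when its value is $1$. If the output gate emits, the token stops at red. Otherwise the clock is exhausted, and the token stops at blue. ∎

### B.6 Proofs of Theorems 4.6–4.8

*Proof of Theorem 4.6.* Circuit evaluation is P-complete under logspace reductions, even for topologically ordered NOR circuits of fan-in and fan-out at most two (Greenlaw et al., 1995). Represent the constant $1$ by a gate without inputs, and $0$ by its negation. Make each gate its own stage. Apply Lemmas 4.5 and 4.3, decreasing $\varepsilon$ by a constant factor. ∎

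*Proof of Theorem 4.7.* Let $\Gamma$ be a connected cubic graph, and let $\chi:V(\Gamma)\to\mathbb Z_2$. Its CFI graph has a colour class $\{e_0,e_1\}$ for each edge $e$. For each vertex $v$ with incident edges $e,f,h$, it also has a colour class of four vertices

$$(v;\alpha,\beta,\gamma),\qquad\alpha+\beta+\gamma=\chi(v),$$

where $(v;\alpha,\beta,\gamma)$ is adjacent to $e_\alpha,f_\beta,h_\gamma$.

Cai et al. (1992) give a base graph with $O(k)$ vertices for which two such graphs $F_0,F_1$, with $\sum_v\chi(v)=0$ and $1$ respectively, satisfy $F_0\equiv_{2k}F_1$. We have contracted the edges between gadgets in their construction. This contraction is a lift of arity two, so by (1) it affects only the constant.

We build a staged circuit whose stages are either single gates or copies of a colour class. For each edge $e$, take $\ell=O(\log(k/\varepsilon))$ choice stages on $\{e_0,e_1\}$. Let $c_j(e_\alpha)$ indicate that round $j$ picks $e_\alpha$. Starting from $y_0=0$, compute

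$$y_j(e_\alpha)=y_{j-1}(e_\alpha)\vee\bigl(c_j(e_\alpha)\wedge\neg y_{j-1}(e_{1-\alpha})\bigr).$$

This retains the first vertex picked. For every $\sigma\ge1/6$, the values $y_\ell$ select exactly one vertex from each pair, with probability at least $1-\varepsilon$.

For each $(v;\alpha,\beta,\gamma)$, compute whether all three of its neighbours are selected. Let $s_v=1$ if this holds for none of the four vertices at $v$. To compute $s_v$, fix an edge $e$ at $v$. First combine the two gates adjacent to each $e_\alpha$, and then combine the two results. The same grouping gives a binary selector for the class of four.

The bit $s_v$ equals $\chi(v)$ plus the three selected indices, modulo two. Each edge is counted twice, so

$$\sum_vs_v=\sum_v\chi(v)\pmod2.$$

Compute this sum with single-gate stages.

All these operations use NOR gates of fan-in and fan-out at most three. The wires and selectors depend only on colours, equality and adjacency in $F_i$. Lemma 4.5 uses the same gadget at every gate, so the networks $N_0,N_1$ are images of $F_0,F_1$ under one lift of arity one.

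By (1), $\Lambda(N_0)\equiv_k\Lambda(N_1)$ for every lift $\Lambda$ sampled in Lemma 4.3. By averaging, some $\Lambda$ satisfies $|\omega_{\rm dfs}(r_i)-i|=O(\varepsilon)$ at both roots $r_i$.

Finally, attach to each root a path with $1/\varepsilon$ times as many vertices as the graph. This preserves $\equiv_k$ and the degree bound, since the roots had degree one. Every vertex on the path has the same value of $\omega_{\rm dfs}$ as the root. Rescaling $\varepsilon$ completes the proof. ∎

*Proof of Theorem 4.8.* A DFS-definable property is in BPP: construct $\Lambda_n(G)$ and run one random search.

Conversely, take a BPP algorithm for $Q$ with error at most $1/10$. Use $\ell=O(n\log(n/\varepsilon))$ choice stages, each with one gate per vertex of $G$. With probability at least $1-\varepsilon$, every vertex is picked in some round.

For each $i,j\le\ell$, add a stage with one gate for every $(v,v')\in V^2$. That gate computes whether round $i$ picked $v$ and round $j$ picked $v'$. Take the OR of these gates over $v=v'$, and separately over $vv'\in E$.

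The resulting bits tell us which rounds picked a vertex, which picked the same vertex, and which picked adjacent vertices. A polynomial-size circuit with single-gate stages can therefore order the vertices by their first appearance, form the adjacency matrix, and run the algorithm. Each random bit it needs is supplied by the first successful round in a sequence of two-gate choice stages. Logarithmically many rounds per bit make the total failure probability at most $\varepsilon$.

Use stars as selectors. The network of Lemma 4.5 is then a lift of $G$ of arity two, computable from $1^n$. Compose it with the deterministic lift of Lemma 4.3. The coupling in Section B.4 shows that the search and the token reach red with probabilities differing by $O(\varepsilon)$, for some $\sigma\in[1/6,1]$. For a small constant $\varepsilon$, the total error is at most $1/10+O(\varepsilon)\le1/3$. The composite lift has arity four.

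If $Q$ is BFS-definable with arity $a$, then (1) and Theorem 4.1 show that $Q$ is invariant under $\equiv_{2a}$. ∎

### B.7 Proof of Theorem 5.1

Part 2 follows from Theorem 4.6. Construct the graph with $\varepsilon=1/20$, run the supposed sampler, and inspect the first marked vertex. This evaluates the circuit with error at most $1/4+1/20<1/3$.

For Part 1, we use the following recursive description of the random DFS tree of a connected graph $F$ from $x$:

> In each component of $F-x$, independently choose a uniform neighbour $y$ of $x$. Attach to $x$ a random DFS tree of that component from $y$.

For $x\ne t$, an *$\{x,t\}$-join* is an edge set whose odd-degree vertices are exactly $x$ and $t$.

**Lemma B.3.** *Let $F$ be connected with maximum degree three, and let $\deg_F(x)\le2$. Follow a uniform $\{x,t\}$-join from $x$ until it first reaches $t$. The resulting path has the distribution of the path from $x$ to $t$ in the random DFS tree.*

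*Proof.* The join has exactly one edge $xy$ at $x$. Let $F'$ be the component of $F-x$ containing $t$. Parity forces $y\in F'$.

If $x$ has two neighbours in $F'$, fix a cycle through the two corresponding edges. Symmetric difference with this cycle exchanges the joins using one edge with those using the other. Thus $y$ is uniform among the neighbours of $x$ in $F'$, as it is for DFS.

If $y=t$, we are done. Otherwise, conditional on $y$, the restriction to $F'$ is a uniform $\{y,t\}$-join, and $\deg_{F'}(y)\le2$. The claim follows by induction. ∎

A uniform join can be sampled in randomised NC. Fix a spanning tree and include each non-tree edge independently with probability $1/2$. Each tree edge is then determined by the parity condition across its fundamental cut. After deleting $t$, the component of $x$ in the join is a path, so it can be found and ordered in NC.

**The sampler.** Restrict to the root's component, and sample the neighbour order at the root directly. Deleting the root leaves rooted components, called *pieces*, whose roots have degree at most two within them. Process all pieces in parallel:

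1. Choose a uniform target vertex $t$ in the piece.
2. Sample the tree path from its root to $t$ by Lemma B.3. The path is trivial if $t$ is the root.
3. Delete this path. For each remaining component, find the last path vertex adjacent to it. Attach to that vertex a uniform one of its neighbours in the component, and make this neighbour the root of a new piece.

In the recursive description, the path to $t$ depends only on choices made in components containing $t$. All other choices remain independent. The sampler therefore has exactly the required distribution. Each new root has a parent outside its piece, so the degree condition persists.

**Running time.** We may regard the whole DFS tree as sampled in advance, with the targets chosen afterwards. Each piece is then the set of descendants of its root.

Fix a vertex $z$ in a piece of size $s$. Let $y$ be its lowest ancestor, possibly $z$ itself, whose subtree has more than $s/2$ vertices. With probability greater than $1/2$, the target lies in this subtree. In that event $y$ is deleted, and $z$ is either deleted or left in a piece of size at most $s/2$. A Chernoff bound and a union bound over $z$ show that $O(\log n)$ rounds suffice with high probability.

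Finally, if a non-root vertex has two children, they are its only neighbours apart from its parent. They are visited in a uniform order, independently of the tree. Sample these orders and compute the preorder numbering in NC. This gives the visiting order with exactly the distribution of random DFS. ∎
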